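# RANDOM GEOMETRY AND A NEARLY OPTIMAL GAUSSIAN COMPARISON THEOREM FOR EXPECTED SUPREMA OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We compare the expected supremum of a centered empirical process, built on independent observations and a countable class of square integrable functions, with that of the Gaussian process with the same covariance. When the latter is finite, the two agree up to a factor $1\pm\eta$ and an additive error $K\Gamma\log^4(1/\eta)$, for $0<\eta\le\frac12$. Here $K$ is numerical and $\Gamma$ is a weighted sum of expected majorizing measure functionals $\gamma_1$ for the uniform distance on random samples. For sums of independent 1-Lipschitz processes on a metric space $T$ one has $\Gamma\le K\gamma_1(T)$. The estimate allows a deterministic drift, and with a drift an error of order $\gamma_1(T)$ does occur on every finite metric space. We deduce a Slepian inequality with remainder for Rademacher averages and, under polynomial sup-norm entropy of exponent less than 2, worst-case rates of convergence of the expected supremum that are optimal up to logarithms.

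*AMS subject classifications.* 60F17, 60G15, 60E15, 60B12.

*Key words and phrases.* Empirical processes, comparison theorems, random geometry, majorizing measures, Gaussian approximation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, random variables with values in $(S,\mathscr S)$. Let $\mathscr F$ be a countable class of measurable functions with $Ef^2(X_i)<\infty$ for all $f$ and $i$. We set
$$Y(f)=\sum_{i=1}^n\big(f(X_i)-Ef(X_i)\big),\qquad f\in\mathscr F,$$
and denote by $G$ the centered Gaussian process with the covariance of $Y$. By $(\varepsilon_i)$ and $(g_i)$ we mean a Rademacher and an orthogaussian sequence, independent of everything else. The letter $K$ stands for a numerical constant which may change at each occurrence.

For a countable pseudo-metric space $(T,d)$ with closed balls $B(t,r)$, let
$$\gamma_1(T,d)=\sup_{T'}\ \inf_m\ \max_{t\in T'}\int_0^\infty\log\frac1{m(B(t,r))}\,dr,$$
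where $T'$ runs over the finite subsets of $T$ and $m$ over the probabilities on $T'$. If $T$ is finite, keeping only $T'=T$ loses at most a factor 2. This functional is equivalent to the one used in generic chaining [16]. In terms of the diameter and the covering numbers,
$$\tfrac12\operatorname{diam}(T,d)\le\gamma_1(T,d)\le K\int_0^\infty\log N(T,d;r)\,dr.\tag{1}$$
Finally, let $X_{ij}$, $j\ge1$, be independent copies of $X_i$. We consider the *random* distances
$$d_k(f,f')=\max_{i\le n,\ j\le4^k}|f(X_{ij})-f'(X_{ij})|$$
and the quantity
$$\Gamma=\sum_{k\ge1}k^42^{-k}E\gamma_1(\mathscr F,d_k).\tag{2}$$
For identically distributed observations, $d_k$ is the uniform distance on a sample of size $4^kn$.

Ledoux and Talagrand [11] sought to carry Gaussian tools over to empirical processes. They proved the contraction principle as a substitute for Slepian's lemma, and they described an empirical process as a Gaussian part plus a perturbation in the random $L_1$ norm. Up to multiplicative constants, this description has since been completed [2, 3]. The constants are also present in the basic estimates of the theory. If the summands are 1-Lipschitz for a distance $d$, then Bernstein's inequality and chaining give
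$$E\sup Y\le K\big(E\sup G+\gamma_1(\mathscr F,d)\big).\tag{3}$$
For Rademacher averages, the same holds with $Y$ and $G$ exchanged ([18], Theorems 2.2.23 and 5.4.1). These inequalities do not tell when the two expected suprema are asymptotically *equal*, nor how far apart they can be.

Estimates of the difference are known in terms of the cardinality of the class, starting from the work of Talagrand [17] on Rademacher averages; see also [15]. Infinite classes are then discretized at one scale, as in [5]. For finitely many functions, sharp or nearly sharp results have recently been obtained, even for distribution functions [6, 10, 12]. A single scale, however, does not reflect the geometry of a class. Coupling the two processes cannot give the answer in general either. For discs in the unit square and uniform observations, every coupling of $Y$ and $G$ has an error of order at least $n^{1/4}$ [1], although $\Gamma$ is only of order $\log n$.

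Our main result, Theorem 7, shows that the second term of (3) essentially bounds the whole difference, in both directions, and that it can be measured on the sample. If $E\sup G$ and $\Gamma$ are finite, then for every function $h$ on $\mathscr F$ which is bounded above and every $0<\eta\le\frac12$,
$$\big|E\sup(Y+h)-E\sup(G+h)\big|\le\eta\,E\sup G+K\,\Gamma\log^4\frac1\eta.\tag{4}$$
In particular, for summands which are 1-Lipschitz for $d$, and $0<\gamma=\gamma_1(\mathscr F,d)<\infty$,
$$\big|E\sup(Y+h)-E\sup(G+h)\big|\le K\gamma\log^4\Big(2+\frac{E\sup G}\gamma\Big).\tag{5}$$
Neither the number of summands nor the cardinality of the class appears in (5), and the covariance is arbitrary. We do not know whether the logarithmic factor is needed. The result concerns expectations, and it does not contain the bounds for distribution functions quoted above.

Section 2 is purely Gaussian. We prescribe the law $\mu$ of the point at which the maximum is attained. We then show that a perturbation of the coefficients which is small in $L_1(\mu)$ cannot much decrease the maximum. A concavity property turns this into an inequality for a Dirichlet form on the index set.

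Section 3 contains the main step. From this inequality we obtain a decomposition of the coefficients over all scales, adapted to the Dirichlet form. It shows that the sum of the diagonal third derivatives of a smoothed maximum is at most $\gamma_1$, up to a logarithmic factor.

Section 4 removes the smoothing and compares averages built on two distributions on the cube $\{-1,1\}^3$. In Section 5 we apply this conditionally to the two tetrahedra inscribed in the cube. Each summand is thereby replaced by four summands of half its size, and iteration proves (4).

The last section gives applications and lower bounds. On every finite metric space there are 1-Lipschitz summands and a drift for which the left-hand side of (5) is at least $\gamma/K$. For identically distributed observations and sup-norm entropy $O(r^{-\alpha})$, $0<\alpha<2$, the normalized expected supremum converges at the rate $\max(n^{-1/2},n^{1/2-1/\alpha})$ up to logarithms, and this is optimal in the worst case. For comparison, an error $\log p/\sqrt n$ for $p$ functions, combined with a discretization at one scale, gives $n^{-(2-\alpha)/(4+2\alpha)}$. At $\alpha=1$ this is $n^{-1/6}$ instead of $n^{-1/2}$.

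## 2. A Gaussian comparison theorem under $L_1$ perturbations

In Sections 2 to 4, $(T,d)$ is a finite pseudo-metric space with at least two points, and $\gamma>0$ is a number such that $\gamma\ge\gamma_1(T,d)$. Elements of $\mathbb R^T$ are viewed as functions on $T$. Let $\mu$ be a probability which charges every point of $T$, and let $\|\cdot\|_p$ be the norm of $L_p(\mu)$.

For an integrable random vector $W$ in $\mathbb R^T$ and $\Lambda\colon\mathbb R^T\to\mathbb R$, set
$$F_\Lambda(W)=\inf_{h\in\mathbb R^T}\Big(E\Lambda(W+h)-\int h\,d\mu\Big).$$
When $\Lambda$ is the maximum we simply write $F(W)$. This is the dual form of Fernique's functional [9], the largest expected value of $W$ at a random point of law $\mu$. Only the dual form will be used.

We call $\Lambda$ a *soft maximum* if it has the following properties:

- It is smooth, with bounded derivatives of every order $\ge1$, and $\Lambda-\max$ is bounded.
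- $\Lambda(x+c)=\Lambda(x)+c$ for constant $c$.
- $\nabla^2\Lambda(x)[f,f]>0$ for nonconstant $f$.

Let $\Xi,G_0,G_1$ be independent, with $\Xi$ integrable and $G_0,G_1$ centered Gaussian. For $0\le s\le1$ put
$$W_s=\Xi+\sqrt{1-s}\,G_0+\sqrt s\,G_1,\qquad\Phi_s(h)=E\Lambda(W_s+h),\qquad\phi(s)=F_\Lambda(W_s).$$
Let $A=\operatorname{Cov}G_1-\operatorname{Cov}G_0$. The symbol $[A]$ denotes the contraction of two indices of a tensor with $A$.

**LEMMA 1.** *Let $\Lambda$ be a soft maximum. The infimum which defines $\phi(s)$ is attained at the solution $h_s$, unique modulo constants, of $\nabla\Phi_s(h_s)=\mu$. The function $\phi$ is continuous on $[0,1]$, and on $(0,1)$*
$$\phi'=\tfrac12\nabla^2\Phi_s[A],\qquad4\phi''=\nabla^4\Phi_s[A,A]-\big\langle(\nabla^2\Phi_s)^{-1}\nabla^3\Phi_s[A],\nabla^3\Phi_s[A]\big\rangle,$$
*where the derivatives are taken at $h_s$, modulo constants.*

PROOF. Modulo constants, the function to be minimized is strictly convex. It tends to infinity because $\mu$ charges every point. Continuity follows since $\Lambda$ is Lipschitz. Gaussian integration by parts gives $\partial_s\Phi_s=\frac12\nabla^2\Phi_s[A]$. By the implicit function theorem, $h_s$ is smooth and $\dot h_s=-\frac12(\nabla^2\Phi_s)^{-1}\nabla^3\Phi_s[A]$. The formulas follow by differentiation. □

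The next proposition is the comparison theorem of this section. No regularity is required of the perturbations $y_i$.

**PROPOSITION 2.** *Let $v_1,\dots,v_m$ be 1-Lipschitz on $T$, and let $J\ge1$ be an integer with $E\max\sum g_iv_i\le2^J\gamma$. Let $\Xi$ be integrable and independent of $(g_i)$. For all $y_1,\dots,y_m\in\mathbb R^T$ and $0<M\le1$,*
$$F\Big(\Xi+\sum g_iv_i\Big)\le F\Big(\Xi+\sum g_i(v_i-y_i)\Big)+M\sum\|y_i\|_1+\frac{KJ\gamma}M.$$

PROOF. We first construct a weighted tree. Let $m_0$ be a probability on $T$ with $\int_0^\infty\log(1/m_0(B(t,r)))\,dr\le2\gamma$ for all $t$, and let $a_l=2^{1-l}\gamma$.

For $l\ge1$, choose points $t_1,t_2,\dots$ successively. Each maximizes $m_0(B(t,a_l/4))$ among the points not covered by the preceding balls $B(t_j,a_l/2)$. Give the set of points first covered at step $j$ the weight $m_0(B(t_j,a_l/4))$. This defines a partition into sets of diameter at most $a_l$. The weights have sum at most 1, and the set containing $t$ has weight at least $m_0(B(t,a_l/4))$.

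Let $\mathscr A_0=\{T\}$, and let $\mathscr A_l$ be the common refinement of $\mathscr A_{l-1}$ and the $l$th partition. Each cell $H$ inherits its weight $\pi(H)$ from the latter. At a level $l_1\ge1$ such that $a_{l_1-1}\log\operatorname{Card}T\le\gamma$, we use instead the partition into points, with weights $1/\operatorname{Card}T$, and we stop. The cells of $\mathscr A_l$ have diameter at most $a_l$, and the weights of the children of any cell have sum at most 1. If $H_l(t)$ is the cell of $\mathscr A_l$ containing $t$, then
$$\sum_{l<l_1}a_l\log\frac1{\pi(H_{l+1}(t))}\le K\gamma.$$

Set $\kappa=M/(J+2)$ and $\beta_l=\kappa/a_l$. As in the nested logit model [13], define $\Lambda_{\{t\}}(x)=x(t)$ at level $l_1$ and, for $H\in\mathscr A_l$,
$$\Lambda_H=\frac1{\beta_l}\log\sum_{H'\in\mathscr A_{l+1},\,H'\subset H}\pi(H')\exp(\beta_l\Lambda_{H'}).$$
The function $\Lambda$ obtained at level 0 satisfies
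$$\max-K\gamma/\kappa\le\Lambda\le\max.\tag{6}$$
Fix $x$ and consider the probability $\nu=\nabla\Lambda(x)$, which charges every point. For $f\in\mathbb R^T$ let $\Delta_lf=E_\nu(f\mid\mathscr A_{l+1})-E_\nu(f\mid\mathscr A_l)$. Differentiating the recursion gives $\nabla\Lambda_H(x)=\nu(\cdot\mid H)$ and
$$Q(f,f'):=\nabla^2\Lambda(x)[f,f']=\sum_{l<l_1}\beta_lE_\nu(\Delta_lf\,\Delta_lf').$$
In particular, $\Lambda$ is a soft maximum. We write $Q(f)=Q(f,f)$. We claim that for $v$ 1-Lipschitz and $y$ arbitrary,
$$Q(v-y)\ge(1-2^{1-J})Q(v)-2ME_\nu|y|.\tag{7}$$

Since $|\Delta_lv|\le a_l$, the martingale $s_l=\sum_{k<l}\beta_k\Delta_kv$ has increments bounded by $\kappa$. Let $\sigma$ be the first $l$ with $|s_l|\ge(J+1)\kappa$, or $l_1$ if there is none. Then $|s_\sigma|\le M$. With $v'=\sum_{l\ge\sigma}\Delta_lv$ we therefore have
$$Q(v-v',y)=E_\nu(s_\sigma y)\le ME_\nu|y|.$$
Let $q=\sum_l\beta_l(\Delta_lv)^2$. On $\{\sigma<l_1\}$ we have $\sigma>J$ and $|s_{\sigma-J}|\ge\kappa$. The Cauchy–Schwarz inequality then gives $\kappa^2\le\beta_{\sigma-J}\,q$, that is, $\kappa a_\sigma\le2^{-J}q$. Hence
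$$\sum_{l\ge\sigma}\beta_l(\Delta_lv)^2\le2\kappa a_\sigma\le2^{1-J}q$$
on this set, while the sum is empty elsewhere. Thus $Q(v')\le2^{1-J}Q(v)$. Since $Q(y)-2Q(v',y)\ge-Q(v')$, (7) follows.

Let $\theta=(1-2^{1-J})^{1/2}$. Apply Lemma 1 with $G_0$ distributed as $\theta\sum g_iv_i$ and $G_1$ as $\sum g_i(v_i-y_i)$. At $x=W_s+h_s$, the expectation of $\nu$ is $\mu$. Therefore (7) yields $\phi'\ge-M\sum\|y_i\|_1$. By (6), replacing $\Lambda$ by the maximum costs at most $KJ\gamma/M$. Replacing $\theta$ by 1 costs at most $(1-\theta)2^J\gamma\le2\gamma$. □

We next consider the ordinary soft maximum $\ell_\beta(x)=\beta^{-1}\log\sum_te^{\beta x(t)}$. Concavity in the covariance has recently been established for free energies of spin glasses by Chen, Ho and Issa ([4], Proposition 5.5 and Remark 5.6). We claim no novelty for the following version, and we include a proof in the form that we need.

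**LEMMA 3.** *If $\Lambda=\ell_\beta$ and $\Xi$ is log-concave, then $\phi$ is concave. Consequently*
$$\phi(1)-\phi(0)\le\tfrac12\nabla^2\Phi_0(h_0)[A].$$

PROOF. We use the matrix Brascamp–Lieb inequality of Cordero-Erausquin ([7], Theorem 4), which is related to a theorem of Raufi [14]. Let $N$ be a smooth integrable function on $\mathbb R^q$ with values in the positive definite $q\times q$ matrices. Assume that for each $x$ and each matrix $B$ with columns $b_1,\dots,b_q$,
$$R_x(B):=-\sum_{j,k}\big\langle N\,\partial_k(N^{-1}\partial_jN)\,b_j,b_k\big\rangle\ge0.$$
Then every bounded smooth $z\colon\mathbb R^q\to\mathbb R^q$ satisfies
$$\min_{c\in\mathbb R^q}\int\langle N(z-c),z-c\rangle\,dx\le\int\sup_{R_x(B)\le1}\Big(\sum_j\langle N\partial_jz,b_j\rangle\Big)^2dx.\tag{8}$$

By scaling we may take $\beta=1$. Subtracting one coordinate from the others, we work on $\mathbb R^q$, $q=\operatorname{Card}T-1$, with $\ell(x)=\log(1+\sum_je^{x_j})$. Adding a small independent Gaussian vector to $\Xi$ changes $\phi$ uniformly little. We may thus assume that $W_s+h_s$ has a smooth positive log-concave density $\rho$.

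Write $p=\nabla\ell$ and $C=\nabla^2\ell=\operatorname{diag}(p)-pp^{\mathsf T}$. For a symmetric matrix $A$ with diagonal $a$, we have $\nabla^2\ell[A]=\langle a,p\rangle-\langle Ap,p\rangle$. Setting $z=a-2Ap$, we get
$$\nabla^3\ell[A]=Cz,\qquad\nabla^4\ell[A,A]=\langle Cz,z\rangle-2\operatorname{tr}(CACA).\tag{9}$$
Lemma 1 now reads
$$4\phi''(s)=\min_c\int\langle C(z-c),z-c\rangle\rho\,dx-2\int\operatorname{tr}(CACA)\,\rho\,dx.\tag{10}$$

Let $(e_j)$ be the canonical basis. The first identity of (9), applied to the symmetric part of $e_jb^{\mathsf T}$, gives $C^{-1}(\partial_jC)b=\langle b,e_j\rangle e_j-p_jb-\langle p,b\rangle e_j$. Thus
$$-\partial_k(C^{-1}\partial_jC)\,b=C_{jk}b+\langle Cb,e_k\rangle e_j.$$
Take $N=\rho C$. The Hessian of $-\log\rho$ makes a nonnegative contribution to $R_x$. With $\bar B=(B+B^{\mathsf T})/2$ we therefore have
$$R_x(B)\ge\rho\big(\operatorname{tr}(CB^{\mathsf T}CB)+\operatorname{tr}(CBCB)\big)=2\rho\operatorname{tr}(C\bar BC\bar B)\ge0.$$
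On the other hand, $\sum_j\langle N\partial_jz,b_j\rangle=-2\rho\operatorname{tr}(CAC\bar B)$. By the Cauchy–Schwarz inequality, its square is at most $2\rho\operatorname{tr}(CACA)R_x(B)$. Hence (8) shows that (10) is nonpositive.

Finally, concavity gives
$$\phi(1)-\phi(0)\le\frac{\phi(s)-\phi(0)}s\le\frac{\Phi_s(h_0)-\Phi_0(h_0)}s,$$
and we let $s\to0$. □

## 3. Third derivatives of smoothed maxima

Let $(\omega_i)$ be independent variables with density $\frac12e^{-|x|}$, independent of $(g_i)$, and set $Z_i=g_i+\omega_i$. The Gaussian part allows us to use Section 2. The exponential part keeps logarithmic derivatives bounded.

**PROPOSITION 4.** *Let $v_1,\dots,v_m$ and $J$ be as in Proposition 2, let $h\in\mathbb R^T$, and set*
$$\Psi(x)=E\max\Big(h+\sum_i(x_i+Z_i)v_i\Big),\qquad x\in\mathbb R^m.$$
*There are numbers $\theta_i\ge0$ with $\sum_i\theta_i\le KJ^3\gamma$ such that, for all $i,j,k$,*
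$$|\partial_i\partial_j\partial_k\Psi(0)|\le\theta_i+\theta_j+\theta_k.$$

PROOF. We have $0\le\ell_\beta-\max\le\beta^{-1}\log\operatorname{Card}T$, and Gaussian convolution turns uniform convergence into convergence of all derivatives. It is therefore enough to prove the result with $\ell_\beta$ in place of the maximum, for all $\beta\ge\gamma^{-1}\log\operatorname{Card}T$.

Let $\Phi(\cdot)=E\ell_\beta(\cdot+\sum Z_iv_i)$. All its derivatives will be taken at $h$, and we have to estimate $\nabla^3\Phi[v_i,v_j,v_k]$. We choose $\mu=\nabla\Phi(h)$, a probability which charges every point.

*Step 1. The Dirichlet form.* There are symmetric coefficients $c(s,t)\ge0$ such that
$$\mathscr E(f,f'):=\nabla^2\Phi[f,f']=\int f'\,Lf\,d\mu,\qquad Lf(t)=\frac1{\mu(t)}\sum_sc(s,t)\big(f(t)-f(s)\big).$$
Indeed $c(s,t)=\beta E\,p(s)p(t)$, where $p=\nabla\ell_\beta(h+\sum Z_iv_i)$. We write $\mathscr E(f)=\mathscr E(f,f)$.

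Regarding $\mu(t)$ as a function of $h$, we have $Lf(t)=\partial_f\log\mu(t)$. Translating $\omega_i$ by $x$ multiplies its density by at most $e^{|x|}$. This gives the first of the two bounds
$$\|Lv_i\|_\infty\le1,\qquad\sum_i\mathscr E(v_i)=E\Big\langle\sum_ig_iv_i,p\Big\rangle\le2^J\gamma,\tag{11}$$
and the second follows by Gaussian integration by parts.

Apply Lemma 3 with $\Xi=\sum\omega_iv_i$, with $G_0$ distributed as $\sum g_iv_i$, and with $G_1$ distributed as $\sum g_i(v_i-y_i)$. Here $h_0=h$, and we obtain
$$\sum_i\big(\mathscr E(v_i,y_i)-\tfrac12\mathscr E(y_i)\big)\le\phi(0)-\phi(1).$$
Since $|F_{\ell_\beta}-F|\le\gamma$, Proposition 2 shows that for all $y_i$ and $0<M\le1$,
$$\sum_i\mathscr E(v_i,y_i)\le\frac12\sum_i\mathscr E(y_i)+M\sum_i\|y_i\|_1+\frac{KJ\gamma}M.\tag{12}$$

We also need a truncation property. If $\chi$ is convex and 1-Lipschitz, then $L\chi(f)\le\chi'(f)Lf\le|Lf|$ (Kato's inequality). As $L\chi(f)$ has mean zero, $\|L\chi(f)\|_1\le2\|Lf\|_1$. The projection onto $[-M,M]$ is $\tau_M(x)=(x+M)^+-(x-M)^+-M$. Hence
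$$\|L\tau_M(f)\|_1\le4\|Lf\|_1.\tag{13}$$

*Step 2. Decomposition over the scales.* The partial derivatives of $\ell_\beta$ are log-concave. By Prékopa's theorem, $\mu(t)$ is therefore a log-concave function of $h$, so that $\partial_f^2\mu(t)\le\mu(t)(Lf(t))^2$. Since $\sum_t\partial_f^2\mu(t)=0$, it follows that $\sum_t|\partial_f^2\mu(t)|\le2\|Lf\|_2^2$. By polarization,
$$|\nabla^3\Phi[f,f',y]|\le\|y\|_\infty\big(\|Lf\|_2^2+\|Lf'\|_2^2\big).\tag{14}$$
Log-concavity is used in this way, at a single scale, in [10].

For each $a\in2^{\mathbb Z}$, let $f_{i,a}$ minimize $\|Lf\|_2$ under the constraint $\|f-v_i\|_\infty\le a$. We take $f_{i,a}=0$ when $a\ge\|v_i\|_\infty$. Set $u_{i,a}=Lf_{i,a}$. Then
$$\|f_{i,a}-f_{i,2a}\|_\infty\le3a,\qquad\|u_{i,2a}\|_2\le\|u_{i,a}\|_2\le1,$$
and $f_{i,a}\to v_i$ as $a\to0$. In $\nabla^3\Phi[f_{i,2a},f_{j,2a},f_{k,2a}]$, replace $2a$ by $a$ in one argument at a time, use (14), and sum over $a$. This gives the required bound on the third derivatives, with
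$$\theta_i=6\sum_aa\|u_{i,a}\|_2^2.$$
It thus suffices to show that the finite quantity
$$\Theta=\sum_{i,a}\big(a\|u_{i,a}\|_2^2+a^2\|Lu_{i,a}\|_1\big)$$
is at most $KJ^3\gamma$.

By minimality, $\int u_{i,a}L(f-f_{i,a})\,d\mu\ge0$ whenever $\|f-v_i\|_\infty\le a$. The choice $f=v_i-a\operatorname{sign}(Lu_{i,a})$ gives $\|u_{i,a}\|_2^2+a\|Lu_{i,a}\|_1\le\mathscr E(v_i,u_{i,a})$. Therefore
$$\Theta\le\sum_i\mathscr E(v_i,z_i),\qquad\text{where }z_i=\sum_aa\,u_{i,a}.\tag{15}$$

*Step 3. Truncation.* Let $z_{i,M}=\sum_aa\,\tau_M(u_{i,a})$ and $y_{i,M}=z_{i,2M}-z_{i,M}$. By (13),
$$|\mathscr E(\tau_M(u_{i,a}),\tau_M(u_{i,a'}))|\le4M\|Lu_{i,a}\|_1.$$
Using this for $a'\le a$, we get
$$\sum_i\mathscr E(z_{i,M})\le16M\Theta,\qquad\sum_i\mathscr E(y_{i,M})\le96M\Theta.\tag{16}$$
Let $M$ run over $2^{-1},\dots,2^{-J}$. Since $\sum_MM|\tau_{2M}(x)-\tau_M(x)|\le x^2/2$, we also have
$$\sum_MM\sum_i\|y_{i,M}\|_1\le\Theta/2.\tag{17}$$
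We insert in (15) the decomposition
$$z_i=(z_i-z_{i,1})+z_{i,2^{-J}}+\sum_My_{i,M}.$$

By (11) and the inequality $(|x|-1)^+\le x^2/4$, the first term contributes at most $\Theta/4$.

By (11), (16) and the Cauchy–Schwarz inequality, the second contributes at most $4(\gamma\Theta)^{1/2}\le\Theta/8+32\gamma$.

For the third, apply (12) to the functions $\lambda y_{i,M}$, with $\lambda=(384MJ)^{-1}$ and with $M/2$ in place of $M$. Dividing by $\lambda$ and using (16), we find
$$\sum_i\mathscr E(v_i,y_{i,M})\le\frac\Theta{8J}+\frac M2\sum_i\|y_{i,M}\|_1+KJ^2\gamma.$$
By (17), the sum over the $J$ values of $M$ is at most $3\Theta/8+KJ^3\gamma$.

Altogether $\Theta\le\frac34\Theta+KJ^3\gamma$, which proves Proposition 4. □

## 4. Comparison of distributions on the cube

Proposition 4 applies only to coefficients with a smooth component. To compare two discrete distributions, we compare each of them with a third one which has smooth components at all scales.

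Let $Z$ and $U$ be independent vectors in $\mathbb R^3$ with independent coordinates, distributed as $Z_1$ and $4\omega_1$ respectively. The density of $U$ is proportional to $\exp(-|x|_1/4)$, and $U+Z$ has covariance $35I$. In this section $c$ runs over $\{-1,1\}^3\cup\{0\}$ and $r$ over $\{1,\frac12,\frac14,\dots\}$. Set
$$\zeta_{c,r}=c+rU+rZ.$$
The mixture of these laws with weights proportional to $\sqrt r$ is centered, and its covariance is a multiple of $I$ larger than $I$. The covariance of $\zeta_{0,1/8}$ is $\frac{35}{64}I$. Combining the two, we obtain a mixture $\zeta$ of the $\zeta_{c,r}$ with mean zero, covariance $I$ and weights
$$\pi_{c,r}\ge\sqrt r/K.\tag{18}$$

For a function $\varphi$ on $\mathbb R^3$ let $\mathcal S_r\varphi(x)=E\varphi(x+rZ)$ and
$$D_{c,r}(\varphi)=r^3E\big|\nabla^3\mathcal S_r\varphi(c+rU)\big|.$$
We call a random vector *admissible* if it takes its values in $\{-1,1\}^3$ and has mean zero and covariance $I$.

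**LEMMA 5.** *If $\varphi$ is Lipschitz and $\xi$ is admissible, then*
$$|E\varphi(\zeta)-E\varphi(\xi)|\le K\sum_{c,r}D_{c,r}(\varphi).$$

PROOF. Write $D_{c,r}=D_{c,r}(\varphi)$, and let $D$ be their sum. The law of $U$ satisfies the $L_1$ Poincaré inequality $E|f(U)-Ef(U)|\le KE|\nabla f(U)|$. Moreover, $\mathcal S_r$ is a bijection of the space of polynomials of degree at most 2. Choose $q_{c,r}$ in this space so that $\mathcal S_r(\varphi-q_{c,r})$ and its derivatives of orders 1 and 2 have mean zero at $c+rU$. Three applications of the Poincaré inequality give
$$E|\mathcal S_r(\varphi-q_{c,r})(c+rU)|\le KD_{c,r}.\tag{19}$$

The vector $2Z$ is distributed as $Z+Z'$, where $Z'$ is independent of $Z$ and $E\exp(|Z'|_1/4)<\infty$. Indeed, characteristic functions show that one may take the coordinates of $Z'$ distributed as $\sqrt3\,g_1+2\delta\omega_1$, where $\delta$ is an independent Bernoulli variable of mean $3/4$. The densities of $U+Z'$, of $U/2$ and of $U+c$ are then bounded by $K$ times the density of $U$. From (19) at the scales $r$ and $2r$ we deduce that, for $r\le\frac12$,
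$$E|\mathcal S_{2r}(q_{c,r}-q_{c,2r})(c+rU)|\le K(D_{c,r}+D_{c,2r}).$$
All norms on the polynomials of degree at most 2 are equivalent. After scaling, we thus have
$$|(q_{c,r}-q_{c,2r})(c+rx)|\le K(D_{c,r}+D_{c,2r})(1+|x|^2).$$
In the same way, $|(q_{c,1}-q_{0,1})(x)|\le K(D_{c,1}+D_{0,1})(1+|x|^2)$.

Let $q=q_{0,1}$. Summing over the scales between $r$ and 1 gives $|(q_{c,r}-q)(c+rx)|\le KD(1+|x|^2)$. Together with (19), this yields
$$|E(\varphi-q)(\zeta_{c,r})|\le KD\qquad\text{for all }c,r.$$
Letting $r\to0$, we also get $|(\varphi-q)(c)|\le KD$. Since $Eq(\zeta)=Eq(\xi)$, the lemma follows. □

**PROPOSITION 6.** *Let $v_1,\dots,v_m\colon T\to\mathbb R^3$ have 1-Lipschitz coordinates. Let $(\xi_i)$ and $(\xi_i')$ be two sequences of independent admissible vectors, and set $b=E\max\sum\langle\xi_i,v_i\rangle$. For $h\in\mathbb R^T$ and $0<\eta\le\frac12$,*
$$\Big|E\max\Big(h+\sum\langle\xi_i,v_i\rangle\Big)-E\max\Big(h+\sum\langle\xi_i',v_i\rangle\Big)\Big|\le\eta b+K\gamma_1(T,d)\log^4\frac1\eta.$$

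PROOF. Let $w$ be the expected maximum of the Gaussian average of the $3m$ coordinate functions. Let $J\ge1$ be the smallest integer with $w\le2^J\gamma$.

We replace the summands in a random order, as in [8]. Let $\zeta_i$ be independent copies of $\zeta$ and $\delta_i$ independent Bernoulli variables of mean $u$. Set
$$x_i=(1-\delta_i)\xi_i+\delta_i\zeta_i,\qquad\psi(u)=E\max\Big(h+\sum\langle x_i,v_i\rangle\Big).$$
Let $\varphi_i(x)$ be the same expectation with $x_i$ fixed at $x$. Then
$$\psi'(u)=\sum_i\big(E\varphi_i(\zeta)-E\varphi_i(\xi_i)\big).$$

Fix $c$ and $r$. Let $I$ be the set of indices for which $\delta_i=1$ and $\zeta_i$ is drawn from the component $(c,r)$. Thus $x_i=c+rU_i+rZ^{(i)}$ for $i\in I$, where $(U_i,Z^{(i)})$ are independent copies of $(U,Z)$. Condition on everything except the $Z^{(i)}$, $i\in I$. We apply Proposition 4 to the coordinates of $rv_i$, $i\in I$, with the distance $rd$, the number $r\gamma$ and the same $J$. The terms on which we have conditioned are included in $h$.

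Let $\nabla_i^3\Psi(0)$ be the tensor of third derivatives in the three variables attached to $i$. We obtain
$$\sum_{i\in I}|\nabla_i^3\Psi(0)|\le KJ^3r\gamma.$$
Given that $i\in I$, and given $U_i$, the conditional expectation of $\nabla_i^3\Psi(0)$ is $r^3\nabla^3\mathcal S_r\varphi_i(c+rU_i)$. Since $\Pr\{i\in I\}=u\pi_{c,r}$, Jensen's inequality gives
$$u\pi_{c,r}\sum_iD_{c,r}(\varphi_i)\le KJ^3r\gamma.$$
By (18) these bounds are summable over $c$ and $r$, and Lemma 5 yields
$$|\psi'(u)|\le KJ^3\gamma/u.\tag{20}$$

For small $u$ we use chaining in the following form ([18], Theorem 2.2.23, combined with the majorizing measure theorem). Suppose that the increments of a centered process have tails at most
$$2\exp\Big(-\frac1K\min\Big(\frac{x^2}{u\,d_G(s,t)^2},\frac x{d(s,t)}\Big)\Big),$$
where $d_G$ is the $L_2$ distance of a Gaussian process with expected maximum $w$. Then its expected maximum is at most $K(\sqrt u\,w+\gamma)$.

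As $E|\zeta|^k\le K^kk!$, Bernstein's inequality shows that this applies to $\sum\delta_i\langle\zeta_i,v_i\rangle$ and to $\sum\delta_i\langle\xi_i,v_i\rangle$. By Jensen's inequality, $\psi(u)$ and $\psi(0)$ are both at least $E\max(h+\sum(1-\delta_i)\langle\xi_i,v_i\rangle)$. They exceed it by at most the expected maxima of these two processes. Hence
$$|\psi(u)-\psi(0)|\le K(\sqrt u\,w+\gamma).$$
We use this at $u=4^{-J}$ and integrate (20) from there to 1. The result is $|\psi(1)-\psi(0)|\le K_0J^4\gamma$, with $K_0$ numerical.

Either $J\ge2$ and $K_0J^4\le\eta2^{J-1}\le\eta w/\gamma$, or $J\le K\log(1/\eta)$. In both cases
$$|\psi(1)-\psi(0)|\le\eta w+K\gamma\log^4(1/\eta).\tag{21}$$

It remains to replace $w$ by $b$. The conditional expectation of $\zeta$ given the Gaussian part of $Z$ is a fixed positive multiple of that part. For $h=0$, Jensen's inequality therefore gives $w\le K\psi(1)$. Then (21), with a small numerical $\eta$, shows that $w\le K(b+\gamma)$.

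Finally, (21) holds for $(\xi_i')$ as well, with the same $w$ and the same $\psi(1)$. We conclude by the triangle inequality, after dividing $\eta$ by a constant and letting $\gamma$ decrease to $\gamma_1(T,d)$. □

## 5. Random geometry and the comparison theorem for empirical processes

We return to the notation of the introduction. Recall that $\Gamma$ is defined in (2).

**THEOREM 7.** *Let $X_1,\dots,X_n$ be independent, and let $\mathscr F$ be a countable class with $Ef^2(X_i)<\infty$ for all $f$ and $i$. Assume that $\Gamma<\infty$. Then $E\sup Y$ is finite if and only if $E\sup G$ is finite. In that case, for every $h\colon\mathscr F\to\mathbb R$ bounded above and every $0<\eta\le\frac12$,*
$$\big|E\sup(Y+h)-E\sup(G+h)\big|\le\eta\,E\sup G+K\,\Gamma\log^4\frac1\eta.$$

PROOF. By monotone convergence, both assertions follow from the inequality for finite classes. We therefore assume that $\mathscr F$ is finite.

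Let $Y_{ij}(f)=f(X_{ij})-Ef(X_i)$. Let $(\sigma_{k,j})_{j\le4^k}$ be the coordinates of $(1,1,1,-1)^{\otimes k}$, and set
$$Y^{(k)}=2^{-k}\sum_{i\le n}\sum_{j\le4^k}\sigma_{k,j}Y_{ij}.$$
Then $Y^{(0)}$ is distributed as $Y$, and all the $Y^{(k)}$ have the same covariance. By the finite dimensional central limit theorem and uniform integrability,
$$E\max(Y^{(k)}+h)\to E\max(G+h).$$
Moreover, $O=\sup_k\big(E\max Y^{(k)}+E\max(-Y^{(k)})\big)$ is finite.

Let $\chi_1,\dots,\chi_4$ be the points of $\{-1,1\}^3$ whose coordinates have product 1. Their sum is zero, and $\langle\chi_j,\chi_{j'}\rangle=-1$ for $j\ne j'$. If $\xi$ is uniform on these four points, both $\xi$ and $-\xi$ are admissible.

Fix $k$. For each summand $V$ of $Y^{(k)}$, take four independent copies $V_1,\dots,V_4$, and put
$$\bar V=\frac14\sum_jV_j,\qquad v=\frac14\sum_jV_j\chi_j.$$
Then
$$\bar V+\langle\chi_j,v\rangle=V_j,\qquad\bar V-\langle\chi_j,v\rangle=\frac12\Big(\sum_{j'\ne j}V_{j'}-V_j\Big).$$
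Give each summand its own independent copy of $\xi$. It follows that $\sum(\bar V+\langle\xi,v\rangle)$ is distributed as $Y^{(k)}$, while $\sum(\bar V-\langle\xi,v\rangle)$ is distributed as $Y^{(k+1)}$.

This construction uses $4^{k+1}$ copies of each $X_i$. The centerings cancel in $v$, so the coordinates of $v$ are 1-Lipschitz for $2^{-k}d_{k+1}$. We apply Proposition 6 conditionally on these copies, with $\xi'=-\xi$ and with $h+\sum\bar V$ in place of $h$. By Jensen's inequality, the corresponding quantity $b$ satisfies
$$Eb\le E\max Y^{(k)}+E\max\Big(-\sum\bar V\Big)\le O.$$
With $\eta_k=2^{-k-4}\eta$, we get
$$\big|E\max(Y^{(k)}+h)-E\max(Y^{(k+1)}+h)\big|\le\eta_kO+K2^{-k}E\gamma_1(\mathscr F,d_{k+1})\log^4\frac1{\eta_k}.$$
Since $\log(1/\eta_k)\le K(k+1)\log(1/\eta)$, summation gives, for every $k\ge0$,
$$\big|E\max(Y^{(k)}+h)-E\max(G+h)\big|\le\frac\eta8O+R,\qquad R=K\Gamma\log^4\frac1\eta.\tag{22}$$
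Applied to $\mathscr F$ and to $-\mathscr F$ with $h=0$, this shows that $O\le2E\max G+\frac\eta4O+2R$. Hence $O\le4E\max G+4R$. Inserting this in (22) with $k=0$ completes the proof. □

When the summands are Lipschitz for a nonrandom distance, we obtain the two-sided form of (3).

**COROLLARY 8.** *Let $(T,d)$ be a countable pseudo-metric space with $\gamma_1(T,d)\le\gamma$, where $0<\gamma<\infty$. Let $Y$ be a finite sum of independent, centered, square integrable processes on $T$, each almost surely 1-Lipschitz. Let $G$ be the centered Gaussian process with the same covariance. Then $w=E\sup G$ is finite and, for every $h$ bounded above,*
$$\big|E\sup(Y+h)-E\sup(G+h)\big|\le K\gamma\log^4\Big(2+\frac w\gamma\Big).$$

PROOF. Apply Theorem 7 to the coordinate functions on $\mathbb R^T$. Since $d_k\le d$, we have $\Gamma\le K\gamma$. Since $T$ has finite diameter, $E\sup Y<\infty$. Take $\eta=(2+w/\gamma)^{-1}$. □

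In particular, along any sequence of such sums for which $\gamma/w\to0$, the ratio $E\sup Y/E\sup G$ tends to 1.

## 6. Applications and lower bounds

We begin with Rademacher averages. The contraction principle of [11] concerns maps which act on each coordinate separately. The following statement covers all Euclidean contractions, at the price of a remainder. For a bounded countable $T\subset\mathbb R^n$, write
$$b(T)=E\sup_{t\in T}\sum\varepsilon_it_i,\qquad w(T)=E\sup_{t\in T}\sum g_it_i,$$
and let $\gamma_1(T)$ refer to the $\ell_\infty$ distance.

**COROLLARY 9.** *For $0<\eta\le\frac12$,*
$$|b(T)-w(T)|\le\eta\,w(T)+K\gamma_1(T)\log^4(1/\eta).$$
*If $\varphi\colon T\to\mathbb R^m$ is a contraction for the Euclidean distances, then*
$$b(\varphi(T))\le(1+\eta)\,b(T)+K\big(\gamma_1(T)+\gamma_1(\varphi(T))\big)\log^4(1/\eta).$$

PROOF. The first inequality is Theorem 7 for the 1-Lipschitz summands $t\mapsto\varepsilon_it_i$. For the second, apply it with $\eta/4$ to $T$ and to $\varphi(T)$, and use the Sudakov–Fernique inequality $w(\varphi(T))\le w(T)$. □

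Applied conditionally, the first inequality compares the Rademacher and Gaussian randomizations of an empirical process. The remainder then involves only $E\gamma_1(\mathscr F,d_0)$, that is, the geometry of the class on the sample itself.

Suppose next that the $X_i$ have a common law $P$. Let $P_n$ be the empirical measure and $G_P=G/\sqrt n$.

**COROLLARY 10.** *Let $0<\alpha<2$, and let $\mathscr F\subset L_2(P)$ be countable, with $\log N(\mathscr F,\|\cdot\|_\infty;r)\le Br^{-\alpha}$ for all $r>0$. For $n\ge2$,*
$$\big|E\sup\sqrt n(P_n-P)(f)-E\sup G_P(f)\big|\le C\begin{cases}n^{-1/2}\log^4n,&\alpha<1,\\ n^{-1/2}\log^5n,&\alpha=1,\\ n^{1/2-1/\alpha}\log^4n,&\alpha>1,\end{cases}$$
*where $C$ depends only on $\alpha$ and $B$. Conversely, for each $n$ there are $P$ and $\mathscr F$, with $B=1$, for which the left-hand side is at least $K^{-1}\max(n^{-1/2},n^{1/2-1/\alpha})$.*

PROOF. By Dudley's entropy bound, $E\sup G_P\le C$. Consider the uniform distance on $m\ge2$ points, and let $r_0=m^{-1/\alpha}$. The entropy of $\mathscr F$ for this distance is at most $Br^{-\alpha}$, and it vanishes for $r\ge C$. For $r\le r_0$, a volume estimate bounds it by $Cm\log(2r_0/r)$.

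By (1), the corresponding $\gamma_1$ is at most $C$, $C\log m$ or $Cm^{1-1/\alpha}$ in the three cases. Take $m=4^kn$. Since $\alpha<2$, the series (2) converges, and $\Gamma$ satisfies the same bounds with $n$ in place of $m$. We apply Theorem 7 with $\eta=1/n$.

For the converse with $\alpha>1$, let $P$ be uniform on $m=16n$ points. Let $\mathscr F$ consist of all functions with values $\pm a$, where $a=\frac12m^{-1/\alpha}$. Then
$$\sup\sqrt n(P_n-P)(f)\le2a\sqrt n,\qquad E\sup G_P=a\sqrt{2(m-1)/\pi}\ge3a\sqrt n.$$
For $\alpha\le1$, take $\mathscr F=\{0,I_A\}$ with $P(A)=1/(16n)$. Then $E\sup Y=E\,Y(I_A)^-\le1/16$, whereas $E\sup G\ge0.09$. □

For instance, the corollary applies to a Hölder ball of smoothness $s>q/2$ on $[0,1]^q$, with $\alpha=q/s$ and for every $P$.

We finally turn to the optimality of the functional $\gamma_1$. The error need not become smaller when the Gaussian term dominates. Indeed, let
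$$T=\{-1,1\}^k\times\{\pm(1,\dots,1)\}\subset\mathbb R^{k+m}.$$
Then $\gamma_1(T)\le Kk$. As $m\to\infty$ we have $w(T)\to\infty$, while $b(T)-w(T)\to k(1-\sqrt{2/\pi})$. The last theorem shows moreover that there is no finite metric space on which $\gamma_1$ overestimates the worst possible error.

**THEOREM 11.** *On every finite metric space $(T,d)$ there are a sum $Y$ as in Corollary 8 and a function $h$ such that*
$$E\max(G+h)-E\max(Y+h)\ge\gamma_1(T,d)/K.$$

PROOF. For nonempty $H\subset T$ let
$$\rho(H)=\sup E\max_{t\in H}\sum_e\big(\sqrt{\lambda_e}\,g_e-\lambda_e\big)\varphi_e(t),$$
the supremum being over finite families of numbers $\lambda_e\ge0$ and nonnegative 1-Lipschitz functions $\varphi_e$ on $H$. Such functions extend to $T$, so $\rho$ is nondecreasing. It is also nonnegative.

Given a family on $T$ and a large $m$, let $\delta_{e,i}$, $i\le m$, be independent Bernoulli variables of mean $\lambda_e/m$. Set
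$$Y=\sum_{e,i}(\lambda_e/m-\delta_{e,i})\varphi_e,\qquad h=-\sum_e\lambda_e\varphi_e.$$
Then $Y+h\le0$, and the covariance of $Y$ tends to that of $\sum\sqrt{\lambda_e}\,g_e\varphi_e$ as $m\to\infty$. It is thus enough to prove that $\gamma_1(T,d)\le K\rho(T)$, and we may assume that $\rho(T)<\infty$.

Let $H_1,\dots,H_N$ have diameters at most $a/2$ and mutual distances at least $a/2$. We claim that
$$\rho\Big(\bigcup_jH_j\Big)\ge\frac aK\log N+\min_j\rho(H_j).\tag{23}$$
Take a family on each $H_j$. Subtracting from each $\varphi_e$ its minimum over $H_j$ does not decrease the expectation. After this, $\varphi_e$ remains 1-Lipschitz when extended by zero to the other sets. Put these families together and add the functions $\frac a2I_{H_j}$, each with $\lambda=\frac14(E\max_{j\le N}g_j)^2$. Choose first the index $j$ for which the new Gaussian variable is largest, and then maximize over $H_j$. The new functions contribute $a\lambda/2\ge K^{-1}a\log N$, which proves (23).

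We conclude with Talagrand's partitioning argument (cf. [18]). Let $a_l=4^{-l}\operatorname{diam}T$ and $\mathscr A_0=\{T\}$. To split a cell of $\mathscr A_{l-1}$, choose points $t_1,t_2,\dots$ in it successively. Each maximizes $\rho(B(t,a_{l+1}))$ among the points of the cell not covered by the preceding balls $B(t_j,a_l)$. The points first covered at step $j$ form a cell of $\mathscr A_l$, and for these points we set $N_l(t)=j$.

Apply (23) to the balls $B(t_j,a_{l+1})$, $j\le N_l(t)$, which lie in $B(t,a_{l-2})$. We get
$$a_l\log N_l(t)\le K\big(\rho(B(t,a_{l-2}))-\rho(B(t,a_{l+1}))\big).$$
Hence $\sum_{l\ge1}a_l\log N_l(t)\le K\rho(T)$.

For each $l\ge1$, put the mass $2^{-l}\prod_{k\le l}(2N_k(t)^2)^{-1}$ at one point $t$ of each cell of $\mathscr A_l$. The total mass is at most 1, and the cells of $\mathscr A_l$ have diameter at most $2a_l$. Therefore
$$\gamma_1(T,d)\le K\max_t\sum_{l\ge1}a_l\Big(l+\sum_{k\le l}\log N_k(t)\Big)\le K\big(\operatorname{diam}T+\rho(T)\big).$$
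Finally, (23) for two points gives $\operatorname{diam}T\le K\rho(T)$. □
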